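# Exact Risk of Compressed Sensing Reconstruction with Generalized Elastic Net Prior for Arbitrary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of an arbitrary signal from $m$ noisy Gaussian measurements and an initial estimate. State evolution predicts the error of one algorithm, approximate message passing, from the risk of its denoiser. We prove that denoising determines the errors attainable by all algorithms. The risk curve of a denoiser at a signal selects one fixed point of state evolution, its Maxwell point. For every denoiser, there is a decoder whose risk is at most this number at every signal. Conversely, for every decoder, there is a denoiser whose Maxwell point is at most the decoder's risk at every signal. Both statements hold up to perturbations of the risks that vanish uniformly as $m\to\infty$. No prior, sparsity, convexity or continuity is assumed. We deduce the exact minimax risk of every star-shaped class, sharp bounds on the exchange rate between measurements and side information, and a parameterless decoder. The constructions are not computationally efficient.

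## 1. Introduction

In compressed sensing (CS), a signal $x\in\mathbb R^n$ is reconstructed from
$$y=Ax+w. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The decoder often also has an independent initial estimate $\tilde x\sim\mathcal N(x,\sigma_s^2I)$, which Wang and Liang [1] call a generalized elastic net prior (GENP). We use the notation
$$|x|^2=\|x\|_2^2/m,\qquad s_0=1/\sigma_s^2,\qquad T=1/\sigma^2. \tag{2}$$
Balls are taken in the norm $|\cdot|$, and $\langle\cdot,\cdot\rangle$ is its inner product.

Wang and Liang analyzed an $\ell_1$–$\ell_2$ estimator by approximate message passing (AMP). Its minimax risk over sparse signals solves a quadratic equation, in which the signal class appears only through the minimax risk of soft thresholding. They proposed two further directions: other denoisers, and a parameterless method that works at all sampling ratios.

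A more basic question lies behind their formula. Does denoising decide what can be reconstructed, or is this only a feature of AMP? A decoder designed directly for (1) could conceivably exploit structure that no denoiser reveals.

In this paper, we show that it cannot. Theorem 3.1 describes all attainable risk functions of CS in terms of denoising, simultaneously at every signal. The GENP makes the statement uniform over all of $\mathbb R^n$. On a ball, the theorem needs no GENP and no relation between $m$ and $n$.

We then express the minimax risk of a signal class as the value of a denoising problem that contains no measurement matrix. The quadratic formula of [1], evaluated at the optimal denoising risk, is an upper bound for every cone. It is not the general answer: classes with the same minimax denoising risk can have different CS risks, because the whole risk curve of each signal matters.

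### 1.1. Related work

The link between CS and minimax denoising was developed in [2, 3] and proposed for general image denoisers in [4]. State evolution is proved for Lipschitz non-separable denoisers in [5], and with side information in [6, 7]. Convex programs obey related formulas [8, 9], and their limitations are studied in [10, 11]. These results concern particular families of estimators.

Exact limits for all estimators are known for i.i.d. priors, where the replica formula [12] was proved in [13, 14]. Optimal phase transitions for such priors appear in [15]. For arbitrary priors, posterior sampling is optimal up to constant and signal-to-noise factors [16]. Compression codes give recovery guarantees for general classes [17]. To our knowledge, neither the exact minimax risk of a general class nor a sharp passage from decoders back to denoisers was known.

Several of our tools are borrowed. The potential (3) has the replica form, and the name of its minimizer follows [18]. The appendices combine slicing by information density [19], the one-measurement Gaussian approximation of [13], and adaptive interpolation [20], viewed as in [21]. Section 4 uses the minimax argument behind boosting [22], exponential weights [23], and the splitting of a Gaussian observation [24].

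## 2. Background: Risk Curves and the Maxwell Point

A *copy of precision $s$* is an observation with law $\mathcal N(x,s^{-1}I)$. Precision zero means no observation. Independent copies of precisions $s$ and $h$ are statistically equivalent to one copy of precision $s+h$: they can be merged by averaging, and split again using auxiliary noise. Averaging an estimator over auxiliary randomness never increases its risk, so we use such randomness freely.

A *decoder* is a measurable map $\hat x(A,y,\tilde x)$. Its risk is
$$R(x)=\mathbb E|\hat x-x|^2,$$
where the expectation includes $A$. A *denoiser* is a jointly measurable family of estimators $\eta_s$, one for each precision. Its *risk curve* at $x$ is
$$r_x(t)=\mathbb E|\eta_{s_0+t}(Y)-x|^2,\qquad 0\le t\le T,$$
where $Y$ is a copy of precision $s_0+t$. We consider denoisers with bounded curves. By Sec. 4.1, this loses nothing.

For a bounded measurable function $r$, define
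$$\Phi_r(t)=\int_0^t\big(\sigma^2+r(u)\big)\,du-\log t,\qquad 0<t\le T. \tag{3}$$
Let $t_r$ be the smallest global minimizer of $\Phi_r$. The *Maxwell point* of $r$ is
$$\mathcal M(r)=1/t_r-\sigma^2 .$$

If $r$ is continuous and nonnegative, the first-order condition gives
$$\mathcal M(r)=r(t_r), \tag{4}$$
including when $t_r=T$. Thus $\mathcal M(r)$ solves $D=r(1/(\sigma^2+D))$, which is the state evolution equation of [1]. AMP stops at the largest solution, whereas the Maxwell point is the solution of least potential.

We write $r\preceq_\gamma r'$ if $\int_I(r-r')\le\gamma$ for every interval $I\subset[0,T]$.

**Proposition 2.1.** (1) If $r\le r'$, then $\mathcal M(r)\le\mathcal M(r')$.

(2) If $r,r'\le b$ with $b\ge0$, and $r\preceq_\gamma r'$, then for every $\epsilon>0$,
$$\mathcal M(r)\le\mathcal M(r'+\epsilon)+(\sigma^2+b+\epsilon)^2\gamma/\epsilon .$$

*Proof.* Let $t=t_r$ and $t'=t_{r'+\epsilon}$. There is nothing to prove unless $t'>t$, in which case
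$$0>\Phi_{r'+\epsilon}(t')-\Phi_{r'+\epsilon}(t)\ge-\gamma+\epsilon(t'-t).$$
For $\gamma=\epsilon=0$ this is impossible, which proves (1). For $\epsilon>0$ it gives $t'-t\le\gamma/\epsilon$. Both potentials decrease up to $1/(\sigma^2+b+\epsilon)$, so $t$ and $t'$ are at least this large. Part (2) follows. ∎

## 3. Equivalence of GENP-aided Reconstruction and Denoising

We consider two settings, each with its own set $\mathcal X$ of signals.

- **(G) Gaussian initial estimate.** Here $s_0>0$, $m\ge\delta n$ for a fixed $\delta>0$, and $\mathcal X=\mathbb R^n$.
- **(B) Bounded initial error.** Here $s_0\ge0$, $n$ is arbitrary, and $\mathcal X=\{x:|x-\bar x|\le B\}$ for a known $\bar x$.

Setting (B) covers an initial estimate $\bar x$ whose error is adversarial but does not depend on $A$ or the noise. With $\bar x=0$ and $s_0=0$, it is ordinary CS with bounded energy.

**Theorem 3.1.** Fix $\sigma$, $s_0$, and either $\delta$ or $B$. For every $\epsilon>0$ there is $m_0$, depending only on $\epsilon$ and these parameters, such that the following hold for $m\ge m_0$.

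(1) For every denoiser, there is a decoder with
$$R(x)\le\mathcal M(r_x+\epsilon)+\epsilon\qquad\text{for all }x\in\mathcal X.$$

(2) For every decoder, there is a denoiser with
$$\mathcal M(r_x-\epsilon)\le R(x)+\epsilon\qquad\text{for all }x\in\mathcal X.$$
Moreover, each $r_x$ lies below a nonincreasing curve $\bar r_x$ that satisfies the same inequality.

The perturbation inside $\mathcal M$ accounts for the jump of the Maxwell point when two minima of (3) tie.

Three special cases illustrate the statement. First, the constant denoiser $\bar x$ has a constant curve, and its Maxwell point is $|x-\bar x|^2$. Second, the worst-case curve of soft thresholding on sparse signals gives the formula of [1] (see Sec. 5). Third, averaging over any prior on $\mathcal X$ places its minimum mean squared error between
$$\inf_\eta\mathbb E\,\mathcal M(r_x-\epsilon)-\epsilon\quad\text{and}\quad\inf_\eta\mathbb E\,\mathcal M(r_x+\epsilon)+\epsilon .$$

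## 4. Construction of the Decoder and the Denoiser

There are two obstacles. The replica formula fails for general priors, for example for mixtures. Also, the curves with a small Maxwell point do not form a convex set, because averaging two potentials can make a third local minimum the deepest. The minimax theorem therefore cannot be applied directly.

We first show that every prior has a piece, of mass $e^{-o(m)}$, on which the formula holds. We then show that success on such pieces can be turned into success at every signal.

In this section, $C$ depends only on the fixed parameters. The number $\kappa\in(0,1/4)$ is chosen small after $\epsilon$. Terms $o(1)$ tend to zero as $m\to\infty$ with $\kappa$ fixed, uniformly in $n$, signals, priors and estimators.

### 4.1. Reduction to a Discrete Set of Signals

In (B), let the *pilot* be $x^\circ=\bar x$, and put $\varrho=B$. In (G), let the pilot be $\tilde x$ for a decoder and the input for a denoiser, and put $\varrho=2(\delta s_0)^{-1/2}$. In both settings, $|x^\circ-x|$ has bounded moments and exceeds $\varrho$ with probability $o(1)$.

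An estimator is *tame* if its output is always within $\varrho$ of the pilot. Projection onto this ball makes any estimator tame, and raises its risk by at most $o(1)$. The loss of a tame estimator is at most $(\varrho+|x^\circ-x|)^2$. Fix $b$ so that all tame risks are at most $b-2$.

The laws of the data at $x$ and $x'$ are within $C\sqrt m\,|x-x'|$ in total variation, and tame losses have bounded second moments. Hence there is a net $\Lambda\subset\mathcal X$, with finitely many points in each ball, such that moving to the nearest net point changes every tame risk by at most $1/m$.

Since $\mathcal M$ is monotone and $\epsilon$ is arbitrary, it suffices to prove Theorem 3.1 for $x\in\Lambda$, with the given estimator tame. The constructed estimator is made tame at the end.

### 4.2. A Regular Piece of an Arbitrary Prior

For a prior $\nu$, let $v_k(t)$ be the Bayes risk given the first $k$ measurements and a copy of precision $s_0+t$. It is nonincreasing in $k$ and $t$. It is at most $b-2$ for priors on $\mathcal X$. Let $g_x$ be the risk curve of the posterior mean denoiser, so that $\mathbb E_\nu g_x=v_0$.

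**Proposition 4.1.** Fix $B'>0$ and $h\in(0,1]$. Every finitely supported prior $\mu$ in a ball of radius $B'$ has an event $G$, with $\mu(G)\ge e^{-o(m)}$, such that $\nu=\mu(\cdot\mid G)$ satisfies
$$\mathbb E_\nu\int_0^T|g_x(t)-v_0(t)|\,dt=o(1), \tag{5}$$
$$v_m(0)\ge\mathcal M\big(v_0(h+\cdot)\big)-o(1), \tag{6}$$
$$v_k(h)\le\mathcal M\big(v_0(\tfrac km\,\cdot)\big)+o(1),\qquad 1\le k\le m. \tag{7}$$
The error terms depend only on $m,B',h,\sigma,s_0$.

*Proof.* See Appendices A–C. ∎

### 4.3. From Pieces to All Signals

**Proposition 4.2.** Let $x_\theta$ be candidate vectors with $|x_\theta-x|^2\le\beta$, and let $\pi$ be a probability measure on their indices. From $\lceil\kappa m\rceil$ fresh measurements, or from a fresh copy of precision $\kappa$, one can form $\hat x$ such that, for every probability measure $\rho$,
$$\mathbb E|\hat x-x|^2\le\int|x_\theta-x|^2\,d\rho+\frac{\mathrm{KL}(\rho\|\pi)}{\kappa^2m}+\kappa\psi,\qquad \psi=(\sigma^2+\beta)^2+2\beta .$$
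The construction does not use $\rho$, $\beta$ or $\sigma$.

*Proof.* Put $\ell_\theta=|x_\theta-x|^2$. With measurements, let $\hat\ell_\theta$ be the mean squared residual of $x_\theta$ minus $\sigma^2$. With a copy $Y$, let $\hat\ell_\theta=|x_\theta-Y|^2-|x-Y|^2$.

Both are unbiased for $\ell_\theta$. For $\lambda=\kappa^2m$, the chi-square and Gaussian moment generating functions give
$$\mathbb Ee^{\lambda(\ell_\theta-\hat\ell_\theta)}\le e^{\lambda^2\psi/(\kappa m)}.$$

Let $\hat\rho\propto e^{-\lambda\hat\ell}\pi$ and $\hat x=\int x_\theta\,d\hat\rho$. The unknown terms in $\hat\ell$ do not depend on $\theta$, so they cancel in $\hat\rho$. The Donsker–Varadhan and Jensen inequalities give
$$\mathbb E\int\ell\,d\hat\rho\le\mathbb E\Big[\int\hat\ell\,d\hat\rho+\lambda^{-1}\mathrm{KL}(\hat\rho\|\pi)\Big]+\kappa\psi .$$
The measure $\hat\rho$ minimizes the bracket, so we may replace it there by $\rho$. Convexity of the loss finishes the proof. ∎

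In the next proposition, *rules* are arbitrary objects, and each rule is said to *serve* some subset of $\Lambda$. Put $B'=B$ in (B), and $B'=2/(\delta\kappa^3)$ in (G).

**Proposition 4.3.** Suppose that for every prior on $\Lambda$ supported in a ball of radius $B'$, some rule serves a set of mass at least $e^{-\kappa^3m}$. Then there are probability measures $\pi_z$, $z\in\mathbb R^n$, on a countable set of rules such that
$$\pi_x(\text{rules serving }x)\ge\tfrac12e^{-\kappa^3m}\quad(x\in\Lambda),\qquad \pi_z\le e^{\kappa^3m|z-z'|}\,\pi_{z'} . \tag{8}$$

*Proof.* Consider the ball of radius $B'$ about a point $c$. One player chooses a point of $\Lambda$ in this ball, and the other chooses a rule. Only finitely many subsets of these points can be served, so the game is finite. The minimax theorem gives a finitely supported measure $\pi^c$ that serves each of the points with probability at least $e^{-\kappa^3m}$. Choose $\pi^c$ to depend only on the finite set of points.

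In (B), take $\pi_z=\pi^{\bar x}$. In (G), let $\pi_z$ be the average of $\pi^c$ when $c$ has density proportional to $e^{-\kappa^3m|c-z|}$. Then
$$\mathbb E|c-z|=n/(\kappa^3m)\le B'/2.$$
Markov's inequality gives the first claim, and the triangle inequality gives the second. ∎

We use (8) through the following consequence. If a set of rules $\mathcal E$ has $\pi_x(\mathcal E)\ge e^{-2\kappa^3m}$, then
$$\mathbb E\,\mathrm{KL}\big(\pi_x(\cdot\mid\mathcal E)\,\big\|\,\pi_{x^\circ}\big)\le\kappa^3m\,\big(2+\mathbb E|x-x^\circ|\big)\le C\kappa^3m. \tag{9}$$

### 4.4. From a Denoiser to a Decoder

*Proof of Theorem 3.1(1).* Put $h=\kappa^3$ and $k=m-\lceil\kappa m\rceil$. A rule is a tame estimator that uses the first $k$ measurements, $\tilde x$, and an extra copy of precision $h$. It serves $x$ if its risk at $x$ is at most $\mathcal M(r_x+\epsilon)+\epsilon/2$.

We check the hypothesis of Prop. 4.3 for a prior $\mu$. The functions $t\mapsto\int_0^tr_x$ are $b$-Lipschitz. They can therefore be divided into classes of uniform diameter at most $\kappa$, with the number of classes independent of $m$ and $n$. Condition $\mu$ on its most likely class, and then apply Prop. 4.1 to obtain $\nu$.

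For every $x$ in the support of $\nu$,
$$v_0\le\int r_{x'}\,\nu(dx')\preceq_{2\kappa}r_x .$$
Also, $v_0(\frac km\cdot)-v_0$ is nonnegative and has integral at most $(m/k-1)bT$. Hence $v_0(\frac km\cdot)\preceq_{C\kappa}r_x$. By (7) and Prop. 2.1,
$$v_k(h)\le\mathcal M(r_x+\epsilon)+C\kappa/\epsilon+o(1).$$

The posterior mean under $\nu$, made tame, has average risk at most $v_k(h)+o(1)$. By Markov's inequality, its risk is at most its average plus $\kappa$ on a set of $\nu$-mass at least $\kappa/b$. For small $\kappa$, it serves this set. The set has $\mu$-mass at least $e^{-o(m)}$, so Prop. 4.3 applies.

The actual decoder has no extra copy, so it treats the value of that copy as part of the index. Given the first $k$ measurements and $\tilde x$, each pair of a rule and a value of the extra copy defines a candidate. Apply Prop. 4.2 to the remaining measurements, with
$$\pi=\pi_{x^\circ}\otimes\mathcal N(x^\circ,h^{-1}I),\qquad \rho=\pi_x(\cdot\mid\text{serves }x)\otimes\mathcal N(x,h^{-1}I).$$
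The measure $\pi$ is known to the decoder. The Gaussian factors contribute $hm|x-x^\circ|^2/2$ to the divergence, so (9) gives $\mathbb E\,\mathrm{KL}(\rho\|\pi)\le C\kappa^3m$.

Under $\rho$, the extra copy has its correct law. Taking expectations with $\beta=(\varrho+|x^\circ-x|)^2$ yields
$$R(x)\le\mathcal M(r_x+\epsilon)+\epsilon/2+C\kappa .$$
This proves the claim for small $\kappa$. ∎

### 4.5. From a Decoder to a Denoiser

*Proof of Theorem 3.1(2).* A rule is now a tuple $(\theta_j)_{1\le j\le T/\kappa}$ of tame estimators, where $\theta_j$ uses a copy of precision $s_0+j\kappa$.

A *profile* is a nonincreasing sequence $p=(p_j)$ of multiples of $\kappa$ in $[0,b]$. Its curve $r^p$ equals $b$ on $[0,2\kappa)$, and $p_j$ on $[(j+1)\kappa,(j+2)\kappa)$. A rule serves $x$ *with profile $p$* if every $\theta_j$ has risk at most $p_j$ at $x$, and
$$\mathcal M(r^p-\epsilon/2)\le R(x)+\epsilon. \tag{10}$$
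It serves $x$ if it does so with some profile.

To check the hypothesis of Prop. 4.3, condition $\mu$ on the most likely value of $\lfloor R(x)/\kappa\rfloor$. Apply Prop. 4.1 with $h=\kappa$ to obtain $\nu$. On its support, $v_m(0)\le R(x)+\kappa$.

Let $\theta_j$ degrade its input to precision $s_0+t$, with $t$ uniform on $[(j-1)\kappa,j\kappa]$, and apply the posterior mean under $\nu$. Make it tame. By (5), on a set of $\nu$-mass at least $1/2$, every $\theta_j$ has risk at most $v_0((j-1)\kappa)+o(1)$. For large $m$, this is at most
$$p_j=\kappa\big\lceil v_0((j-1)\kappa)/\kappa\big\rceil+\kappa .$$

For $t\ge2\kappa$ we have $r^p(t)\le v_0((t-3\kappa)_+)+2\kappa$. Since $v_0$ is bounded and monotone, $r^p\preceq_{C\kappa}v_0(\kappa+\cdot)$. Prop. 2.1 and (6) give
$$\mathcal M(r^p-\epsilon/2)\le v_m(0)+C\kappa/\epsilon+o(1).$$
Thus (10) holds for small $\kappa$, and Prop. 4.3 applies.

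We now define the denoiser at precision $s_0+t$. For $t<2\kappa$, it returns the pilot. For $(j+1)\kappa\le t<(j+2)\kappa$ with $j\ge1$, it extracts independent copies of precisions $s_0+j\kappa$ and $\kappa$. The first supplies the candidates $\theta_j$ and the pilot. The second is used in Prop. 4.2, with $\pi=\pi_{x^\circ}$.

Fix $x\in\Lambda$. The number of profiles does not depend on $m$. By (8), there is therefore a single profile $p$ such that the set $\mathcal E$ of rules serving $x$ with profile $p$ has $\pi_x(\mathcal E)\ge e^{-2\kappa^3m}$.

Use $\rho=\pi_x(\cdot\mid\mathcal E)$ at every precision. Fixing one profile in this way avoids averaging different curves. Prop. 4.2 and (9) give
$$r_x\le\bar r_x:=r^p+C\kappa .$$
The curve $\bar r_x$ is nonincreasing. If $C\kappa\le\epsilon/2$, then (10) gives $\mathcal M(\bar r_x-\epsilon)\le R(x)+\epsilon$. ∎

## 5. Noise Sensitivity Analysis for Arbitrary Signal Classes

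For a nonempty $K\subset\mathcal X$, define
$$\mathsf R(K)=\inf_{\hat x}\sup_{x\in K}R(x),\qquad \mathsf V_a(K)=\inf_\eta\sup_{x\in K}\mathcal M(r_x+a).$$
The first quantity is the minimax risk over all decoders. The second involves only denoising. A set is *star-shaped* if it contains every segment from one fixed point of the set to its other points. Examples are convex sets, $\ell_p$ balls, sparse vectors and low-rank matrices.

**Proposition 5.1.** (1) For $m\ge m_0(\epsilon)$ and every $K$,
$$\mathsf V_{-\epsilon}(K)-\epsilon\le\mathsf R(K)\le\mathsf V_\epsilon(K)+\epsilon .$$

(2) Uniformly over all star-shaped $K\subset\mathcal X$,
$$\mathsf R(K)=\inf_\eta\sup_{x\in K}\mathcal M(r_x)+o(1). \tag{11}$$

*Proof.* Part (1) follows from Theorem 3.1. For (2), translate so that $K$ is star-shaped about zero, and let $\alpha\ge1$.

A copy of $x$ of precision $s_0+t$, divided by $\sqrt\alpha$, is a copy of $x/\sqrt\alpha\in K$ of precision at least $s_0+\alpha t$. Any denoiser therefore yields another one with
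$$r'_x(t)\le\alpha\,r_{x/\sqrt\alpha}(\alpha t),\qquad t\le T/\alpha. \tag{12}$$
For larger $t$, let the new denoiser return the pilot.

Take $\epsilon<\sigma^2/2$ and $\alpha=(\sigma^2+\epsilon)/(\sigma^2-\epsilon)$. On $(0,T/\alpha]$, the right side of (12), increased by $\epsilon$, has potential $\Phi_{r_{x/\sqrt\alpha}-\epsilon}(\alpha t)+\log\alpha$. Its smallest minimizer on $(0,T]$ is thus at least $t_{r_{x/\sqrt\alpha}-\epsilon}/\alpha$. Hence
$$\sigma^2+\mathsf V_\epsilon\le\alpha\,(\sigma^2+\mathsf V_{-\epsilon}).$$
Since $\mathsf V_{-\epsilon}\le\mathsf V_0\le\mathsf V_\epsilon$ and $\mathsf V_0\le b$, part (1) gives $|\mathsf R-\mathsf V_0|\le C\epsilon$. ∎

We next ask how much extra precision in the GENP would replace the measurements. Let $\mathsf D(K,t)$ be the minimax denoising risk on $K$ at precision $s_0+t$. For a target risk $u>0$, the answer lies between
$$t_-(u)=\frac1{\sigma^2+u}\qquad\text{and}\qquad t_+(u)=\frac1u\log\Big(1+\frac u{\sigma^2}\Big).$$

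**Proposition 5.2.** Let $K_m$ be a sequence of star-shaped classes.

(1) If $\limsup\mathsf D(K_m,t_-(u))\le u$, then $\limsup\mathsf R(K_m)\le u$.

(2) If $\limsup\mathsf R(K_m)\le u$, then $\limsup\mathsf D(K_m,t_+(u))\le u$.

*Proof.* (1) Apply the scaling (12) with $\alpha=t_-/t$, and make the result tame. For large $m$, this gives a denoiser with $r_x(t)\le(u+\epsilon)t_-/t+\epsilon$ for $t\le t_-$. The potential of $r_x+\epsilon$ then decreases for
$$t<t_-\,\frac{\sigma^2-\epsilon}{\sigma^2+2\epsilon}.$$
Apply Theorem 3.1(1) and let $\epsilon\to0$.

(2) Fix $u'>u$, and put $q=1/(\sigma^2+u')<t_+(u)$. For small $\epsilon$ and large $m$, Theorem 3.1(2) gives one denoiser such that, at every $x\in K_m$, the nonincreasing curve $r=\bar r_x-\epsilon$ has $t_r>q$.

Suppose that $r(t_+)>u'$. Then $\Phi_r$ increases strictly on $[q,t_+]$, so $t_r>t_+$. Using $r\ge-\epsilon$ and $\sigma^2t-\log t\ge1+\log\sigma^2$, we get
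$$\Phi_r(t_r)-\Phi_r(q)\ge u'\,t_+(u)-\log(1+u'/\sigma^2)-\epsilon T .$$
By strict concavity of the logarithm, the right side is positive for small $\epsilon$. This contradicts the definition of $t_r$. Hence $r_x(t_+)\le u'+\epsilon$ on all of $K_m$. ∎

For a cone in (G), scale invariance gives $\mathsf D(K_m,t)=d_m/(s_0+t)$. Suppose that $d_m\to d>0$. By Prop. 5.2, all limit points of $\mathsf R(K_m)$ lie in $[\underline u,\bar u]$, where
$$s_0\underline u+\log\Big(1+\frac{\underline u}{\sigma^2}\Big)=d=s_0\bar u+\frac{\bar u}{\sigma^2+\bar u}. \tag{13}$$

To compare with [1], let $m=\delta n$ and $\gamma_s^2=\sigma_s^2/\sigma^2$. Write $M=\delta d$ for the denoising risk per entry, and $M^*=\delta\bar u/\sigma^2$ for the noise sensitivity. The second equation in (13) becomes
$$(M^*)^2+(\delta\gamma_s^2+\delta-\gamma_s^2M)\,M^*-\delta\gamma_s^2M=0 .$$
This is the equation of Wang and Liang, with the optimal denoising risk of an arbitrary cone in place of the soft thresholding risk.

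## 6. Parameterless Reconstruction

The decoder of Theorem 3.1 uses $\sigma$, $\sigma_s$ and a given denoiser. None of these has to be chosen in advance, at any sampling ratio.

**Proposition 6.1.** In (G), suppose that $\sigma$ and $\sigma_s$ are only known to lie in a compact subinterval of $(0,\infty)$. Let $\eta^1,\dots,\eta^N$ be denoisers defined at all precisions, with $\log N=o(m)$. For every $\epsilon>0$ and large $m$, one decoder satisfies
$$R(x)\le\min_i\mathcal M(r^i_x+\epsilon)+\epsilon$$
for all $x\in\mathbb R^n$ and all such $\sigma,\sigma_s$.

*Proof.* Use the radius $\varrho$ belonging to the largest $\sigma_s$. The constants in Sec. 4 and the appendices are then uniform over the parameter range.

Construct the measures $\pi_z$ of Sec. 4.4, with $\epsilon/2$ in place of $\epsilon$, for each $i$ and each point of a grid of mesh $1/m$ in $(\sigma^2,s_0)$. Average these measures. This preserves the second inequality in (8) and adds $o(m)$ to (9). The remaining steps of the decoder do not use the parameters.

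Round the true parameters upward to the grid. Since $n\le m/\delta$, the law of the data changes by $o(1)$ in total variation, so tame risks change by $o(1)$. In (3), the rounding shifts a bounded curve by $O(1/m)$ and raises it by $O(1/m)$. The restriction $t\le T$ is inactive for nonnegative curves. Prop. 2.1 therefore absorbs the rounding. ∎

## 7. Examples

Two classes show that neither constant in Prop. 5.2 can be improved.

### 7.1. A Subspace

In (G), let $K$ be a subspace of dimension $\lfloor dm\rfloor$, and let $A_K$ be the restriction of $A$ to $K$. Generalized least squares is minimax, with risk
$$\tfrac1m\,\mathbb E\operatorname{tr}\big(s_0I+A_K^TA_K/\sigma^2\big)^{-1}.$$
By the Marchenko–Pastur law, this tends to $\bar u$. The measurements are thus worth exactly $t_-(\bar u)$.

### 7.2. A Single Spike

In (B), let $\bar x=0$, $n=\lceil e^{dm/2}\rceil$ and $B^2>\underline u$. Let $K$ consist of the vectors in $\mathcal X$ with at most one nonzero entry.

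For fixed $a<1$, a spike of height $\sqrt{2a\log n}$ at a uniform position in unit noise has Bayes risk asymptotic to its squared height [25, Ch. 8]. Hence
$$\liminf\mathsf D(K,t)\ge\min\{B^2,\ d/(s_0+t)\}.$$

For the other direction, fix $d'>d$. At precision $s$, apply hard thresholding at $\sqrt{(d+d')m/(2s)}$ and project onto $\mathcal X$. With probability $1-o(1)$, no zero entry survives. For $|x|^2=P$, it follows that
$$r_x(t)\le P\,\mathbf 1\{P(s_0+t)<d'\}+o(1).$$
So the lower bound on $\mathsf D$ is its limit.

Add $\epsilon$ to this step curve. Up to a constant, its potential is
$$\min\{P(s_0+t),\,d'\}+(\sigma^2+\epsilon)t-\log t .$$
The two branches have minima $s_0P+1+\log(\sigma^2+\epsilon+P)$ and $d'+1+\log(\sigma^2+\epsilon)$. The Maxwell point is always at most $P+\epsilon$, and it equals $\epsilon$ when the second minimum is smaller.

Letting $\epsilon\to0$ and $d'\to d$, Theorem 3.1 gives $\limsup\mathsf R(K)\le\underline u$. Prop. 5.2(2) gives the matching lower bound. The measurements are now worth exactly $t_+(\underline u)$. The mechanism is an all-or-nothing transition, as in [26].

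If $s_0>0$ and $B^2\ge d/s_0$, the two examples have the same limiting minimax denoising risk at every precision $s_0+t$. Their CS risks are nevertheless $\bar u>\underline u$.

## 8. Conclusions and Future Work

For noisy Gaussian measurements, the attainable risk functions are exactly those given by the Maxwell points of denoisers, up to vanishing perturbations. This reduces the minimax problem for a general signal class to denoising, and bounds the value of an initial estimate sharply.

Three problems remain. Our decoders are inefficient, and we do not know when a Maxwell point below the largest fixed point can be reached in polynomial time. Formula (11) still has to be evaluated for each class of interest. Finally, the proof uses $\sigma>0$ and Gaussian rows, so it does not cover noiseless or structured measurements.

## Appendix A. Concentration of the Loss on a Piece of the Prior

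In the appendices, $C$ depends only on $B',\sigma,s_0$, and $T'=\lceil T\rceil+1$. Let $a_j^T$ be the rows of $A$. Realize all copies through the process $sx+W_s$, where $W$ is a standard Brownian motion in $\mathbb R^n$.

Let $\mathcal F_{k,t}$ be generated by $(a_j,y_j)_{j\le k}$ and this process up to time $s_0+t$. Put
$$e_{k,t}=x-\mathbb E[x\mid\mathcal F_{k,t}],\qquad \Delta_k(t)=\mathbb E\Big||e_{k,t}|^2-v_k(t)\Big|.$$
Note that $|e_{k,t}|\le2B'$. We find $G$ with $\mu(G)\ge e^{-C\sqrt m}$ such that, under $\nu=\mu(\cdot\mid G)$,
$$\int_0^{T'}\Delta_0+\frac1m\sum_{k<m}\int_0^{T'}\Delta_k\le Cm^{-1/12}. \tag{14}$$
By Jensen's inequality, this implies (5).

**The likelihood concentrates given $x$.** Let $P_x$ be the law of the data generating $\mathcal F_{k,t}$, and put
$$Z=\sum_{x'}\mu(x')\frac{dP_{x'}}{dP_x},\qquad L_{k,t}=-\frac2m\log Z .$$
With $s=s_0+t$ and $w_j'=w_j+a_j^T(x-x')$,
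$$\log\frac{dP_{x'}}{dP_x}=\sum_{j\le k}\frac{w_j^2-w_j'^2}{2\sigma^2}+(x'-x)^TW_s-\frac s2\|x'-x\|_2^2 .$$
The gradients of this expression in the standard Gaussian variables $\sqrt m\,a_j$, $w_j/\sigma$ and $W_s/\sqrt s$ have squared norms
$$w_j'^2|x-x'|^2/\sigma^4,\qquad (w_j-w_j')^2/\sigma^2,\qquad sm|x-x'|^2 .$$

The gradient of $\log Z$ is the posterior average of these gradients. When $x\sim\mu$ and $x'$ is a posterior sample, $w_j'\sim\mathcal N(0,\sigma^2)$. The Gaussian Poincaré inequality therefore gives
$$\mathbb E\operatorname{Var}(L_{k,t}\mid x)\le C/m .$$
Also, $\phi_{k,t}(x):=\mathbb E[L_{k,t}\mid x]$ is $2/m$ times the divergence from $P_x$ to the mixture. By convexity, it lies in $[0,C]$.

**Slicing the prior.** Let $N=\lceil m^{1/6}\rceil$, and use the grid $k_i=\lfloor im/N\rfloor$, $t_j=j/N$ in $[0,m]\times[0,T']$. Give $x$ the label
$$\Gamma=\big(\lfloor N^2\phi_{k_i,t_j}(x)\rfloor\big)_{i,j}.$$
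There are at most $e^{C\sqrt m}$ labels. A superscript $\Gamma$ means that the prior is $\mu(\cdot\mid\Gamma)$.

Bayes' rule gives $Z^\Gamma=Z\,\mathbb P(\Gamma\mid\mathcal F_{k,t})/\mathbb P(\Gamma)$. So $\mathbb E|\log Z^\Gamma-\log Z|$ is at most twice the entropy of $\Gamma$, and $\mathbb E|L^\Gamma-L|\le Cm^{-1/2}$. At each grid point, $L^\Gamma$ is thus within $CN^{-2}$, in $L^1$, of a function of $\Gamma$.

**From likelihood to loss.** Itô's formula gives
$$dL^\Gamma_{k,t}=|e^\Gamma_{k,t}|^2\,dt+\tfrac2m\,(e^\Gamma_{k,t})^T\,dW_{s_0+t}.$$
The stochastic integral has $L^2$ norm at most $Cm^{-1/2}$. Hence $N\int_{t_j}^{t_{j+1}}|e^\Gamma_{k_i,t}|^2dt$ is within $C/N$, in $L^1$, of a function of $\Gamma$.

Put $\omega_{ij}=\mathbb E[v^\Gamma_{k_i}(t_j)-v^\Gamma_{k_{i+1}}(t_{j+1})]$. For $(k,t)$ in the cell $[k_i,k_{i+1}]\times[t_j,t_{j+1}]$, orthogonality of conditional expectations gives
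$$\mathbb E|e^\Gamma_{k,t}-e^\Gamma_{k_i,t_j}|^2\le\omega_{ij}.$$
The losses at any two points of the cell therefore differ by at most $C\sqrt{\omega_{ij}}$ in $L^1$. The mean absolute deviation of a variable is at most twice its $L^1$ distance from any constant. Applying this given $\Gamma$, we get on the cell
$$\mathbb E\Delta^\Gamma_k(t)\le C\big(N^{-1}+\sqrt{\omega_{ij}}\big).$$

Telescoping along diagonals gives $\sum_{i,j}\omega_{ij}\le CN$. By Cauchy–Schwarz, the average of the last bound over the cells is at most $CN^{-1/2}$. The same argument with cells $\{0\}\times[t_j,t_{j+1}]$ handles $\Delta_0$.

The left side of (14) thus has mean at most $Cm^{-1/12}$ over the labels. Labels of total mass at least $1/2$ satisfy twice this bound. Let $G$ be the most likely of them.

## Appendix B. The Information in One Measurement

From now on the prior is $\nu$. Put
$$f_k(t)=\tfrac2m\,I(x;\mathcal F_{k,t}),\qquad H(v)=\log(1+v/\sigma^2).$$
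The I-MMSE identity [27] states that $f_k'=v_k$. Define $\zeta_k(t)$ by
$$m\big(f_{k+1}(t)-f_k(t)\big)=H(v_k(t))-\zeta_k(t). \tag{15}$$
We prove that
$$\zeta_k\ge0,\qquad \frac1m\sum_{k<m}\int_0^{T'}\zeta_k=o(1). \tag{16}$$

Fix $k$ and $t$, and abbreviate $\mathcal F=\mathcal F_{k,t}$, $e=e_{k,t}$, $v=v_k(t)$, $a=a_{k+1}$. Let $U=a^Te+w_{k+1}$, and let $p$ be its density given $(\mathcal F,a)$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2+v)$. Since $\mathbb EU^2=\sigma^2+v$,
$$\zeta_k(t)=2\,\mathbb E\,\mathrm{KL}(p\|\varphi)\ge0 .$$

Let $e'$ be a conditionally independent copy of $e$ given $\mathcal F$, and put $\Sigma=\mathbb E[ee^T\mid\mathcal F]/m$. The vector $\xi=mU\Sigma a$ is $\mathcal F_{k+1,t}$-measurable. Gaussian moments give
$$\mathbb E\langle e,\xi\rangle=\mathbb E\operatorname{tr}\Sigma^2,\qquad \mathbb E|\xi|^2\le C\,\mathbb E\operatorname{tr}\Sigma^2 .$$
Since $\xi$ is orthogonal to $e_{k+1,t}$, Cauchy–Schwarz yields
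$$\mathbb E\langle e,e'\rangle^2=\mathbb E\operatorname{tr}\Sigma^2\le C\big(v_k(t)-v_{k+1}(t)\big).$$

Put $\vartheta=\Delta_k(t)+\sqrt{v_k(t)-v_{k+1}(t)}$. By Plancherel's identity,
$$\mathbb E\int(p-\varphi)^2=\frac1{2\pi}\int\exp(-\sigma^2z^2)\,\mathbb E\Big[\exp\big(-\tfrac{z^2}2|e-e'|^2\big)-2\exp\big(-\tfrac{z^2}2(|e|^2+v)\big)+\exp(-z^2v)\Big]dz .$$
Comparing each exponential in the bracket with $\exp(-z^2v)$ bounds this by $C\vartheta$.

The density $p$ is at most $1/(\sigma\sqrt{2\pi})$. Therefore, at a point $u$,
$$p\log(p/\varphi)\le(p-\varphi)_+\big(1+\log^+(p/\varphi)\big)\le C(p-\varphi)_+(1+u^2).$$
Split the integral at $|u|=\ell\ge1$. Use Cauchy–Schwarz inside and $\mathbb EU^4\le C$ outside. This gives
$$\zeta_k(t)\le C\big(\ell^{5/2}\vartheta^{1/2}+\ell^{-2}\big).$$
Taking $\ell=\max(1,\vartheta^{-1/10})$, or $\ell\to\infty$ if $\vartheta=0$, gives $\zeta_k(t)\le C\vartheta^{1/5}$.

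By (14) and telescoping in $k$, the average of $\vartheta$ over $k$ and $t$ is $o(1)$. Jensen's inequality proves (16).

## Appendix C. Completion of the Proof of Proposition 4.1

Let $c(q)=\sigma^2q-1-\log(\sigma^2q)$. This function is convex, and
$$H(v)=\min_{0<q\le T}\,[\,qv+c(q)\,],$$
with the minimum at $q=1/(\sigma^2+v)$. For $1\le k\le m$ and $\tau=k/m$, put
$$F_k(t)=\min_{0<q\le T}\big[f_0(t+\tau q)+\tau c(q)\big].$$
We show that
$$\max_k\sup_{0\le t\le1}|f_k(t)-F_k(t)|=o(1). \tag{17}$$
All functions compared below are $C$-Lipschitz in $t$. It therefore suffices to bound the integrals of the positive parts of their differences.

**Lower bound.** Start from $t_k=t$, and for $j=k-1,\dots,0$ set
$$q_j=\frac1{\sigma^2+v_j(t_{j+1})},\qquad t_j=t_{j+1}+\frac{q_j}m .$$
By (15) and the monotonicity of $v_j$,
$$f_{j+1}(t_{j+1})-f_j(t_j)\ge\frac{c(q_j)-\zeta_j(t_{j+1})}m .$$
Summing and using the convexity of $c$, we get
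$$f_k(t)\ge F_k(t)-\frac1m\sum_{j<k}\zeta_j(t_{j+1}).$$
Each $q_j$ is a nondecreasing function of $t_{j+1}$. So each map $t\mapsto t_{j+1}$ is increasing, does not contract distances, and sends $[0,1]$ into $[0,T']$. By (16), $\int_0^1(F_k-f_k)_+=o(1)$.

**Upper bound.** Fix $q\in(0,T]$, and now put $t_j=t+(k-j)q/m$. Since $\zeta_j\ge0$,
$$f_{j+1}(t_{j+1})-f_j(t_j)\le\frac{c(q)+q\,[v_j(t_{j+1})-v_j(t_j)]}m .$$
The bracket is nonnegative, and its integral over $t\in[0,1]$ is at most $C/m$. Hence
$$\int_0^1\big(f_k(t)-f_0(t+\tau q)-\tau c(q)\big)_+\,dt\le C/m .$$
The integrand is therefore $o(1)$, uniformly in $t$, $k$ and $q$. This proves (17).

**The Bayes risks.** The minimum defining $F_m(h)$ is attained at $q=t_r$ for the curve $r=v_0(h+\cdot)$. Using this $q$ also in $F_m(0)$, and then (4), we get
$$F_m(h)-F_m(0)\ge f_0(h+q)-f_0(q)\ge h\,v_0(h+q)=h\,\mathcal M(r).$$
Since $h\,v_m(0)\ge f_m(h)-f_m(0)$, (17) gives (6).

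Similarly, the minimum defining $F_k(0)$ is attained at $q=t_r$ for $r=v_0(\tau\,\cdot)$, and
$$F_k(h)-F_k(0)\le f_0(h+\tau q)-f_0(\tau q)\le h\,v_0(\tau q)=h\,\mathcal M(r).$$
Since $h\,v_k(h)\le f_k(h)-f_k(0)$, (17) gives (7). ∎
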